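\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Ker}{\operatorname{Ker}}

\begin{document}

\begin{center}
\textbf{\Large Quasireflexivity and the limits of the Kagan theorem on Banach spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
M. Myronyuk extended the Kagan characterization of Gaussian distributions to linear forms whose coefficients are injective operators satisfying an intersection condition. We determine when this condition can be omitted for independent random variables whose norms have an exponential moment. Let $X$ be a real separable Banach space and $1\le k<m$. Membership of the joint law of $m$ forms in the class $\D_{m,k}$ forces such variables to be Gaussian, for all injective coefficients, if and only if either $\dim X<\infty$, or $k=1$ and $X$ is quasireflexive. Thus the Darmois--Skitovich theorem for injective coefficients and exponentially integrable variables characterizes quasireflexive spaces. If all exponential moments are assumed finite, the criterion becomes: $\dim X<\infty$ or $k=1$.
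\end{abstract}

\section{Introduction}

A classical theorem of G. Darmois and V.P. Skitovich (1953) says that independent real random variables are Gaussian whenever two linear forms in them, with nonzero coefficients, are independent (see \cite[Ch.~3]{KLR}). S.G. Ghurye and I. Olkin \cite{GO} proved it for invertible matrices, and W. Krakowiak \cite{Kr} for invertible operators on a separable Banach space (see also \cite{M08}). A. Kagan \cite{Ka} showed that on the real line it is enough for the joint law of $m$ forms to belong to the class $\D_{m,m-1}$, whose definition is recalled in Section~2.

Let $X$ be a real separable Banach space, let $A_{pi}$ be bounded injective operators on $X$, and let $\xi_1,\dots,\xi_n$ be independent random variables in $X$. Put
$$L_p=A_{p1}\xi_1+\dots+A_{pn}\xi_n,\quad p=1,\dots,m,\qquad \mathbf L=(L_1,\dots,L_m),$$
$$T_ix=(A_{1i}x,\dots,A_{mi}x),\qquad G_i=T_i(X)\subset X^m.$$
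The condition
\begin{equation}\label{closed}
\overline{G_i}\cap\overline{G_j}=\{0\},\qquad i\ne j,
\end{equation}
appears in G. Feldman's group analogue of the Kagan theorem \cite{Fe}. M.~Myronyuk used it to prove the following statement, and also its version for $Q$-independent variables.

\bigskip

\noindent\textbf{The Myronyuk theorem} (\cite{M22}) \textit{Let $(\ref{closed})$ hold and $\mathbf L\in\D_{m,m-1}$. Suppose that $X$ is reflexive, or that $X$ is quasireflexive and the characteristic functionals of the $\xi_i$ have no zeros. Then all $\xi_i$ are Gaussian.}

\bigskip

The theorems of Kagan and Krakowiak need no condition like (\ref{closed}). One may therefore hope to omit it, or at least to replace it by
\begin{equation}\label{alg}
G_i\cap G_j=\{0\},\qquad i\ne j.
\end{equation}
The paper \cite{M22} also raises the question of how much the geometry of $X$ matters.

We show that these questions are connected. For exponentially integrable variables and independent forms, (\ref{closed}) can be omitted exactly on quasireflexive spaces. On every other space, for instance on $c_0$ or $\ell_1$, it cannot even be replaced by (\ref{alg}). For the classes $\D_{m,k}$ with $2\le k<m$ it cannot be replaced by (\ref{alg}) on any infinite-dimensional space, including Hilbert space, even if all exponential moments are finite. When (\ref{closed}) is kept, exponentially integrable variables require no restriction on $X$ (Remark~\ref{rem}).

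The positive results use a cumulant form of the usual finite difference method (cf. \cite{KLR}, \cite{Fe}), and entire characteristic functions, as in the classical proofs of the Ghurye--Olkin theorem. The examples rest on P. L\'evy's discovery \cite{Le} that the exponential of a polynomial with some negative coefficients can be a probability generating function; such laws are now called quasi-infinitely divisible \cite{LPS}. We prove positivity by a saddle point argument in the spirit of W. Hayman \cite{Ha}. A basic sequence of W. Davis and W. Johnson \cite{DJ} carries the examples to an arbitrary non-quasireflexive space. M.~Ostrovskii \cite{Os} used the same sequence to construct total subspaces of dual spaces.

\section{Notation and definitions}

We keep the notation of the Introduction. The value of $f\in X^*$ at $x$ is written $\langle x,f\rangle$. A random variable $\xi$ is Gaussian if all $\langle\xi,f\rangle$ are Gaussian, possibly degenerate. The space $X$ is quasireflexive if $\dim X^{**}/X<\infty$.

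We write $\mathbf L\in\D_{m,k}$ if
$$\E\exp\Big\{\mathrm i\sum_{p=1}^m\langle L_p,f_p\rangle\Big\}=\prod_{p_1<\dots<p_k}R_{p_1,\dots,p_k}(f_{p_1},\dots,f_{p_k}),\qquad f_p\in X^*,$$
with continuous factors equal to $1$ at zero. These classes increase with $k$, and $\mathbf L\in\D_{m,1}$ means that $L_1,\dots,L_m$ are independent. We consider two moment conditions:
\begin{align}
\E e^{c\|\xi_i\|}&<\infty\quad\text{for some }c>0\text{ and all }i,\label{some}\\
\E e^{c\|\xi_i\|}&<\infty\quad\text{for every }c>0\text{ and all }i.\label{all}
\end{align}

\begin{definition}
The space $X$ has the Kagan property $K(m,k)$ under a given moment condition if, for every $n\ge2$, all bounded injective $A_{pi}$ and all independent $\xi_i$ satisfying that condition, $\mathbf L\in\D_{m,k}$ implies that all $\xi_i$ are Gaussian.
\end{definition}

We use two classical facts on the real line (see \cite{KLR}). By the Cram\'er theorem, independent summands of a Gaussian variable are Gaussian. By the Marcinkiewicz theorem, a characteristic function equal near zero to the exponential of a polynomial is Gaussian. We also use the existence of a basic sequence in every infinite-dimensional Banach space, and the following result.

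\begin{proposition}[{\cite[Theorem 2]{DJ}, see also \cite{Os}}]\label{DJ}
A non-quasireflexive Banach space contains a basic sequence which can be indexed as $(z_{\alpha,t})$, $\alpha\in\N$, $t\ge0$, so that
$$\inf_{\alpha,t}\|z_{\alpha,t}\|>0,\qquad \sup_{\alpha,t}\|z_{\alpha,0}+\dots+z_{\alpha,t}\|<\infty.$$
\end{proposition}

Under (\ref{some}), denote by $\kappa_i(f_1,\dots,f_l)$ the joint cumulant of $\langle\xi_i,f_1\rangle,\dots,\langle\xi_i,f_l\rangle$. It is a symmetric multilinear form. It is weak* continuous in each argument separately: as a function of $f_1$, it is evaluation at a linear combination of Bochner integrals $\E[\xi_i\prod_{a\in S}\langle\xi_i,f_a\rangle]\in X$, $S\subset\{2,\dots,l\}$.

\section{The main results}

\begin{theorem}\label{main}
Let $X$ be a real separable Banach space and $1\le k<m$.

$(a)$ Under $(\ref{some})$, $X$ has the property $K(m,k)$ if and only if either $\dim X<\infty$, or $k=1$ and $X$ is quasireflexive.

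$(b)$ Under $(\ref{all})$, $X$ has the property $K(m,k)$ if and only if $\dim X<\infty$ or $k=1$.

Both criteria stay the same if only coefficients satisfying $(\ref{alg})$ are admitted.
\end{theorem}

The necessity, including the last assertion, is contained in the next theorem.

\begin{theorem}\label{ex}
Let $X$ be a real separable Banach space and $n\ge2$. In each of the following cases there exist injective nuclear operators $A_{pi}$ and independent random variables $\xi_1,\dots,\xi_n$, none of them Gaussian, with the stated properties.

$(1)$ If $X$ is not quasireflexive and $m\ge2$, then $(\ref{some})$ holds and $L_1,\dots,L_m$ are independent.

$(2)$ If $\dim X=\infty$ and $m\ge3$, then $(\ref{all})$ holds and $\mathbf L\in\D_{m,2}$.

For $n\ge3$ the operators also satisfy $(\ref{alg})$.
\end{theorem}

\subsection{Sufficiency in Theorem \ref{main}}

\begin{lemma}\label{cum}
Let $(\ref{some})$ hold and $\mathbf L\in\D_{m,m-1}$. Suppose that for each $i$ there is a linear subspace $F_i\subset X^*$, whose annihilator $W_i$ in $X$ is finite-dimensional, such that
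\begin{equation}\label{three}
\kappa_i(f,f,f,T_i^*\mathbf g_1,\dots,T_i^*\mathbf g_l)=0,\qquad f\in F_i,\quad \mathbf g_a\in(X^*)^m,\quad l\ge0.
\end{equation}
Then all $\xi_i$ are Gaussian.
\end{lemma}

\textbf{Proof.} By polarization and separate weak* continuity, the first three arguments in (\ref{three}) may be any elements of $W_i^\perp$. Put $H_i=(T_i^*)^{-1}(W_i^\perp)$, and let $X_p^*$ be the $p$-th summand of $(X^*)^m$. Since $A_{pi}$ is injective, every functional on $W_i$ is the restriction of some $A_{pi}^*f$. Hence
\begin{equation}\label{split}
(X^*)^m=H_i+X_p^*\quad\text{for all } i,p.
\end{equation}

The cumulants of $\mathbf L$ are $\kappa(\mathbf g_1,\dots,\mathbf g_l)=\sum_i\kappa_i(T_i^*\mathbf g_1,\dots,T_i^*\mathbf g_l)$. They vanish if the arguments include three from each $H_i$. They also vanish if the arguments include one from each $X_p^*$. Indeed, near zero the logarithm of the characteristic functional of $\mathbf L$ is a sum of functions each of which omits one variable, so its mixed differences along $X_1^*,\dots,X_m^*$ are zero.

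Let $l\ge3mn$. Label $3mn$ of the arguments by triples $(i,a,p)$, $a=1,2,3$, split each of them according to (\ref{split}), and expand. In a given term, either some pair $(i,a)$ takes the $X_p^*$ part for every $p$, or every pair $(i,a)$ takes the $H_i$ part for some $p$. In both cases the term is zero. Thus $\mathbf L$ is Gaussian by the Marcinkiewicz theorem, and all $\langle\xi_i,T_i^*\mathbf g\rangle$ are Gaussian by the Cram\'er theorem. The range of $T_i^*$ is weak* dense, so all cumulants of $\xi_i$ of order at least $3$ vanish. $\square$

\medskip

Put $|f|_i=\inf\{a>0:\E\exp(|\langle\xi_i,f\rangle|/a)\le2\}$. Under (\ref{some}) this is a norm-continuous seminorm on $X^*$.

\begin{lemma}\label{tilt}
Let $m=2$, let $(\ref{some})$ hold, and let $L_1,L_2$ be independent. Denote by $Y$ the subspace of those $s\in X^*$ for which all $\langle\xi_j,A_{pj}^*s\rangle$ have all exponential moments. If $f\in A_{1i}^*Y$ lies in the $|\cdot|_i$-closure of $A_{2i}^*Y$, then $f$ satisfies the equalities in $(\ref{three})$.
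\end{lemma}

\textbf{Proof.} Let $f=A_{1i}^*s$ and $|A_{2i}^*t_\nu-f|_i\to0$, where $s,t_\nu\in Y$. Put $M_j(\theta)=\E e^{\langle\xi_j,\theta\rangle}$. Fix $\mathbf g=(s_0,t_0)$ so small that all $\theta_j=T_j^*\mathbf g$ have norm less than $c/4$. For $t\in Y$ independence gives
\begin{equation}\label{prod}
\prod_{j=1}^n\frac{M_j(\theta_j+A_{2j}^*t+zA_{1j}^*s)}{M_j(\theta_j+A_{2j}^*t)}
=\frac{\E e^{\langle L_1,s_0+zs\rangle}}{\E e^{\langle L_1,s_0\rangle}}=:\Psi(z),\qquad z\in\mathbb C.
\end{equation}
Each factor is the moment generating function of a probability law, and is entire by the H\"older inequality. The function $\Psi$ does not depend on $t$.

Put $w(z)=M_i(\theta_i+zf)$ and take $t=\lambda t_\nu$, $\lambda\in\R$. Since $\exp\{\lambda\langle\xi_i,A_{2i}^*t_\nu-f\rangle\}\to1$ in $L^2$, the $i$-th factor tends locally uniformly to $w(\lambda+z)/w(\lambda)$. If $w(z_0)=0$, the Hurwitz theorem gives $\Psi(z_0-\lambda)=0$ for every real $\lambda$, which is impossible. So $w=e^h$, where $h$ is entire and real on $\R$.

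The variance of a factor in (\ref{prod}) is at most the variance of the product. In the limit, $h''(\lambda)\le(\log\Psi)''(0)$ for all real $\lambda$. Hence
$$\operatorname{Re}h(z)\le h(\operatorname{Re}z)\le C(1+|z|^2),$$
and by the Borel--Carath\'eodory inequality $h$ is a polynomial of degree at most $2$. Thus the third derivative in $z$ of $\log M_i(T_i^*\mathbf g+zf)$ vanishes for all small $\mathbf g$. It remains to differentiate in $\mathbf g$ at zero. $\square$

\medskip

\textbf{Proof of sufficiency.} If $\dim X<\infty$, apply Lemma \ref{cum} with $F_i=\{0\}$. In the other cases $k=1$. We discard all forms except $L_1,L_2$ and assume $m=2$.

Suppose that (\ref{all}) holds, so $Y=X^*$. If $f_\nu\to0$ weak*, then $|f_\nu|_i\to0$ by dominated convergence. So a $|\cdot|_i$-continuous linear functional on $X^*$ is weak* sequentially continuous. As $X$ is separable, by the Krein--\v Smulian theorem it is evaluation at some $x\in X$. If it vanishes on $A_{2i}^*X^*$, then $x=0$. Hence $A_{2i}^*X^*$ is $|\cdot|_i$-dense, and the two lemmas apply with $F_i=A_{1i}^*X^*$.

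Suppose now that (\ref{some}) holds and $X$ is quasireflexive. Each $\Ker A_{pi}^{**}$ meets $X$ only at zero, and so is finite-dimensional. We first show that $Y$ has finite codimension. For a real random variable $\zeta$ put
$$\rho(\zeta)=\inf\{a>0:\E e^{|\zeta|/a}<\infty\}.$$
The value of $\rho$ at a sum of independent variables is the maximum of its values at the summands. Therefore the continuous seminorms $\rho_i(f)=\rho(\langle\xi_i,f\rangle)$ and $\sigma(s,t)=\rho(\langle L_1,s\rangle+\langle L_2,t\rangle)$ satisfy
\begin{equation}\label{max}
\sigma(s,t)=\max_i\rho_i(T_i^*(s,t))=\max\{\sigma(s,0),\sigma(0,t)\}.
\end{equation}
Let $K_i$, $K$, $K'$, $K''$ be the weak* compact convex sets of linear functionals dominated by $\rho_i$, $\sigma(s,t)$, $\sigma(s,0)$, $\sigma(0,t)$ respectively. Then $K'\subset X^{**}\times\{0\}$ and $K''\subset\{0\}\times X^{**}$. Comparing support functions, we get from (\ref{max})
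$$K=\operatorname{conv}\bigcup_iT_i^{**}K_i=\operatorname{conv}(K'\cup K'').$$
An extreme point of $K$ therefore has the form $(A_{1i}^{**}x,A_{2i}^{**}x)$ with one component zero. So all extreme points lie in the finite-dimensional space $\sum_{p,i}T_i^{**}(\Ker A_{pi}^{**})$, and by the Krein--Milman theorem so does $K$. Thus $Y=\{s:\sigma(s,0)=\sigma(0,s)=0\}$ has finite codimension.

The annihilator of $A_{2i}^*Y$ in $X^{**}$ is $(A_{2i}^{**})^{-1}(Y^\perp)$, which is finite-dimensional. Hence the norm closure of $A_{2i}^*Y$ has finite codimension, and so has
$$Y_i=\{s\in Y:A_{1i}^*s\in\overline{A_{2i}^*Y}\}.$$
By Lemma \ref{tilt}, $F_i=A_{1i}^*Y_i$ satisfies (\ref{three}). Its annihilator in $X$ is finite-dimensional because $A_{1i}$ is injective. Lemma \ref{cum} completes the proof. $\square$

\subsection{The examples}

We treat both cases of Theorem \ref{ex} together, with $k\in\{1,2\}$ denoting the number of the case. The indices $i,h$ of the summands are taken modulo $n$.

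Consider all triples $\alpha=(i,j,p)$ with $j\in\N$ and $1\le p\le m$. Partition $\{2,3,\dots\}$ into infinite sets
$$I_\alpha=\{d(\alpha,1)<d(\alpha,2)<\dots\},\qquad d(\alpha,1)>j.$$
Call $\alpha$ \emph{relevant to} $h$ if $h\ne i+1$. For such $\alpha$ define a sequence $\ell^h_\alpha=(\ell^h_{\alpha,t})_{t\ge0}$ of linear forms on $\R^\N$ by $\ell^h_{\alpha,0}(y)=y_j$ and, for $t\ge1$,
$$\ell^h_{\alpha,t}(y)=\begin{cases}y_j-y_{d(\alpha,t)},&h=i,\\ y_{d(\alpha,t)},&h\ne i,i+1.\end{cases}$$
For a finitely supported sequence $a=(a_t)_{t\ge0}$ put
$$V(a)=\sum_t|a_t-a_{t+1}|\quad\text{if }k=1,\qquad V(a)=\sum_t|a_t|\quad\text{if }k=2.$$
Given positive numbers $\beta_j$, let $Z_h$ be the linear space of those $y\in\R^\N$ for which all sequences $\ell^h_\alpha(y)$ are finitely supported and
\begin{equation}\label{norm}
N_h(y)=\sum_{\alpha=(i,j,p)\text{ relevant to }h}\beta_jV(\ell^h_\alpha(y))<\infty.
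\end{equation}
In a sequence from $Z_h$, almost all coordinates indexed by $I_{(h,j,p)}$ are copies of the $j$-th coordinate. This will make the operators injective. The following proposition is proved in the Appendix.

\begin{proposition}\label{seq}
There exist $\beta_j>0$ and independent random sequences $\eta_1,\dots,\eta_n$ in $\Z^\N$ with the following properties.

$(i)$ $\eta_h\in Z_h$ almost surely. Moreover, $\E e^{cN_h(\eta_h)}<\infty$ for $c=1$ if $k=1$, and for all $c$ if $k=2$.

$(ii)$ Each finite-dimensional distribution of $\zeta=\eta_1+\dots+\eta_n$ is a limit of compound Poisson laws whose jumps have at most $k$ nonzero coordinates.

$(iii)$ The first coordinate of each $\eta_h$ is non-degenerate.
\end{proposition}

\textbf{Proof of Theorem \ref{ex}.} Choose a basic sequence $(z_{\alpha,t})$ in $X$, bounded away from zero, such that
$$\Big\|\sum_ta_tz_{\alpha,t}\Big\|\le V(a)$$
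for all triples $\alpha$ and all finitely supported $a$. For $k=2$ any normalized basic sequence will do. For $k=1$ rescale the sequence of Proposition \ref{DJ} and sum by parts. Extend the coefficient functionals $z^*_{\alpha,t}$ to $X$. Put
$$J_hy=\sum_{\alpha\text{ relevant to }h}\beta_j\sum_t\ell^h_{\alpha,t}(y)z_{\alpha,t},\quad y\in Z_h,\qquad \xi_h=J_h\eta_h.$$
Since $\|J_hy\|\le N_h(y)$, the required moment condition holds.

Let $u_{h,j}=\beta_j^{-1}z^*_{(h,j,1),0}$ and $u_hx=(u_{h,j}(x))_{j\in\N}$. Then $u_hJ_hy=y$. In particular $u_{h,1}(\xi_h)$ is integer-valued and non-degenerate, so $\xi_h$ is not Gaussian.

Let $X_h$ be the closure of $J_hZ_h$. By continuity, for $x\in X_h$ the coefficient $z^*_{\alpha,t}(x)$ equals $\beta_j\ell^h_{\alpha,t}(u_hx)$ if $\alpha$ is relevant to $h$, and is zero otherwise. Hence $u_h$ is injective on $X_h$. As the basic sequence is bounded away from zero, we also have
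\begin{equation}\label{lim}
\lim_{t\to\infty}\ell^h_{\alpha,t}(u_hx)=0,\qquad x\in X_h,\quad\alpha\text{ relevant to }h.
\end{equation}

Let $B_p$ be the union of the sets $I_{(i,j,p)}$ over all $i,j$, with the number $1$ added to $B_1$. By separability there are functionals $v_{h,l}$, $l\in\N$, of norm at most $1$ whose common kernel is $X_h$. Take a normalized basic sequence in $X$ and divide it into $n+1$ sequences $(w_l)$, $(w_{h,l})$. Choose $\gamma_l>0$ with $\sum_{h,l}\gamma_l\|u_{h,l}\|<\infty$, and define nuclear operators
$$A_{ph}x=\sum_{l\in B_p}\gamma_lu_{h,l}(x)w_l+\sum_{l\in\N}2^{-l}v_{h,l}(x)w_{h,l}.$$

If $A_{ph}x=0$, then $x\in X_h$ and $y=u_hx$ vanishes on $B_p$. By (\ref{lim}) with $\alpha=(h,j,p)$ we get $y_j=0$ for every $j$, so $x=0$. Thus the operators are injective.

Let $n\ge3$, $i\ne h$ and $T_ix=T_hx'$. Interchanging $i$ and $h$ if necessary, we may assume $h\ne i+1$. Comparing coefficients gives $x\in X_i$, $x'\in X_h$ and $u_ix=u_hx'=:y$. The triple $\alpha=(i,j,1)$ is relevant to both $i$ and $h$. By (\ref{lim}), $y_{d(\alpha,t)}$ tends both to $y_j$ and to $0$. So $y=0$, which proves (\ref{alg}).

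Finally, $L_p=\sum_{l\in B_p}\gamma_l\zeta_lw_l$ almost surely. By $(ii)$, the law of $\mathbf L$ is a weak limit of compound Poisson laws on $X^m$ whose jumps have at most $k$ nonzero components. Let $\varphi$, $\varphi_p$, $\varphi_{pq}$ be the characteristic functionals of $\mathbf L$, $L_p$, $(L_p,L_q)$. They have no zeros, since all one-dimensional images of $\mathbf L$ are infinitely divisible. The identities
$$\varphi=\prod_p\varphi_p\quad(k=1),\qquad \varphi\prod_p\varphi_p^{m-2}=\prod_{p<q}\varphi_{pq}\quad(k=2)$$
hold for the approximating laws, as one checks for each jump separately, and they pass to the limit. Hence $\mathbf L\in\D_{m,k}$. $\square$

\begin{remark}\label{rem}\rm
Under (\ref{closed}) and (\ref{some}), the relation $\mathbf L\in\D_{m,m-1}$ forces Gaussianity on every separable $X$. Indeed, fix $i$ and evaluate $\kappa$ at arguments which include one from each $X_p^*$ and one from each $\Ker T_j^*$, $j\ne i$. The result is zero, and only $\kappa_i$ contributes. The subspaces $A_{pi}^*X^*$ are weak* dense, and by (\ref{closed}) so are the $T_i^*(\Ker T_j^*)$. Hence the cumulants of $\xi_i$ of order at least $m+n-1$ vanish, and the Marcinkiewicz theorem applies.
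\end{remark}

\section{Appendix}

\subsection{Exponentials of signed measures on a lattice}

For a seminorm $N$ on $\R^d$ and a function $Q:\Z^d\to\R$ put $\|Q\|_N=\sum_y|Q(y)|e^{N(y)}$. This is a Banach algebra norm with respect to convolution. For a vector $r$ with positive coordinates write $|y|_r=\sum r_l|y_l|$, and denote the corresponding norm by $\|Q\|_r$. Inequalities between vectors are coordinatewise. The unit vectors are denoted by $e_l$, and $\delta_y$ is the unit mass at $y$.

Put $\Exp Q=\sum_{\nu\ge0}Q^{*\nu}/\nu!$. We call a summable $Q$ an \emph{exponent} if $\Exp Q$ is a probability law; then $\sum Q(y)=0$. An exponent which is nonnegative outside the origin is a \emph{Poisson exponent}. The image of $Q$ under a homomorphism $\iota$ of lattices is written $\iota Q$, so that $\Exp\iota Q=\iota\Exp Q$. Let $\iota_0y=(y,0)$, and let $\pi:\Z^{d+1}\to\Z^d$ delete the last coordinate. Denote by $S_k$ the set of lattice vectors with at most $k$ nonzero coordinates.

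The main technical step is to cut off the tails of an exponent without losing positivity.

\begin{lemma}\label{cut}
Let $Q$ be an exponent with only finitely many nonzero values outside $S_1$. Let $\|Q\|_r<\infty$, $0<s<r$ and $\varepsilon>0$. Then for every sufficiently large cube $\Pi=[-R_0,R_0]^d$ there is a finitely supported exponent $\widetilde Q$ such that $\|\widetilde Q-Q\|_s<\varepsilon$, and $\widetilde Q-Q\mathbf 1_\Pi$ is supported in $S_2$ and nonnegative outside the origin.
\end{lemma}

\textbf{Proof.} Put $a(v)=\delta\exp(-|v|_r+\sqrt{|v|})$ on $S_1$ and $a=0$ elsewhere. Let $a_R$ be the restriction of $a$ to $|v|\le R$, and let
$$u=\delta_0+\delta_{e_1}+\dots+\delta_{e_d},\qquad U=a*u,\qquad U_R=a_R*u.$$
Fix $\delta>0$ so that $\|U\|_s<\varepsilon/3$. Take any integer $R_0\ge1$ such that $|Q|\le a/2$ outside $\Pi$, and put $P=Q\mathbf 1_\Pi$. Since $P+U-Q\ge U/2$ and $U(\pm e_l)>0$, we have
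\begin{equation}\label{pos}
\Exp(P+U)=\Exp Q*\Exp(P+U-Q)>0\quad\text{everywhere}.
\end{equation}
It suffices to prove that $\Exp(P+U_R)>0$ for large $R$. Indeed, subtracting from $P+U_R$ its total mass times $\delta_0$, we then get an exponent $\widetilde Q$ with $\|\widetilde Q-Q\|_s\le3\|U\|_s$.

Let $R\ge R_1=20dR_0$ and $y\in\Z^d$. The positive constants $c,C$ below do not depend on $R$ or $y$. The function $\sum_vU_R(v)e^{\theta\cdot v}-\theta\cdot y$ tends to infinity with $|\theta|$. Let $\theta\in\R^d$ be its minimum point, and put
$$b(v)=U_R(v)e^{\theta\cdot v},\qquad M=\max_va_R(v)e^{\theta\cdot v}\ge\delta.$$
Then $y=\sum b(v)v$. Testing the maximum at $\pm R_1e_l$ gives $e^{R_1|\theta_l|}\le CM$. Hence
\begin{equation}\label{small}
e^{|\theta\cdot v|}\le CM^{1/20},\qquad v\in\Pi.
\end{equation}

On each half-axis, $a_R(v)e^{\theta\cdot v}$ has the form $\delta\exp(\tau x+\sqrt x)$, $x=0,1,\dots,R$. If $\tau x\le-2\sqrt x$, this value is at most $\delta e^{-\sqrt x}$. Otherwise, testing the maximum at $\lfloor x/16\rfloor$ gives $M\ge\delta\exp(\sqrt x/8-1)$, that is, $x\le64(1+\log(M/\delta))^2$. Therefore $\sum a_R(v)e^{\theta\cdot v}(1+|v|)^3\le CM^{21/20}$, and by (\ref{small})
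\begin{equation}\label{mom}
\sum_vb(v)(1+|v|)^3\le CM^{11/10}.
\end{equation}

Let the maximum $M$ be attained at $v_0$. By (\ref{small}), $b\ge cM^{19/20}$ at $v_0$ and at every $v_0+e_l$. Since $|1-e^{\mathrm it_l}|\le|1-e^{\mathrm it\cdot v_0}|+|1-e^{\mathrm it\cdot(v_0+e_l)}|$, we get
\begin{equation}\label{dec}
\sum_vb(v)(1-\cos t\cdot v)\ge cM^{19/20}|t|^2,\qquad t\in[-\pi,\pi]^d.
\end{equation}

By Fourier inversion, $\Exp(P+U_R)(y)$ is a positive multiple of $\int_{[-\pi,\pi]^d}\operatorname{Re}e^{\Phi(t)}\,dt$, where
$$\Phi(t)=\sum_vb(v)(e^{\mathrm it\cdot v}-1-\mathrm it\cdot v)+\sum_vP(v)e^{\theta\cdot v}(e^{\mathrm it\cdot v}-1).$$
By (\ref{small}), the second sum has modulus at most $CM^{1/20}|t|$. For $|t|\le M^{-2/5}$, (\ref{mom}) gives
$$\Phi(t)=-\frac12\sum_vb(v)(t\cdot v)^2+O(M^{-1/10}).$$
So for large $M$ the integrand is positive in this ball, and is at least $1/2$ for $|t|\le M^{-1}$. The ball thus contributes at least $cM^{-d}$. Outside it, $\operatorname{Re}\Phi\le-cM^{3/20}+CM^{1/20}$ by (\ref{dec}). Consequently $\Exp(P+U_R)(y)>0$ whenever $M\ge M_0$, where $M_0$ does not depend on $R$ or $y$.

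If $M<M_0$, then $|y|\le CM_0^{11/10}$ by (\ref{mom}). This is a finite set of points independent of $R$. On it $\Exp(P+U_R)\to\Exp(P+U)$, so (\ref{pos}) gives positivity for large $R$. $\square$

\begin{lemma}\label{noise}
Let $0<s<r$ and $\varepsilon>0$. There is a Poisson exponent $\Lambda$ on $S_1$ with $\|\Lambda\|_s<\varepsilon$ such that $\mu=\Exp\Lambda$ satisfies, for some $C$,
\begin{equation}\label{ratio}
\mu(y-v)\le Ce^{|v|_r}\mu(y),\qquad y,v\in\Z^d.
\end{equation}
The convolution of $\mu$ with any probability law also satisfies $(\ref{ratio})$.
\end{lemma}

\textbf{Proof.} Taking products, we may assume $d=1$. Let $0<q'<q=e^{-r}$ and $\Lambda(x)=(q^{|x|}-q'^{|x|})/|x|$ for $x\ne0$. Then $\|\Lambda\|_s\to0$ as $q'\to q$. The law $\mu$ is that of the difference of two independent variables with generating function proportional to
$$\frac{1-q'z}{1-qz}=1+(q-q')\sum_{x\ge1}q^{x-1}z^x.$$
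So $\mu(x)$ lies between two positive multiples of $q^{|x|}$, which gives (\ref{ratio}). The last assertion is immediate. $\square$

\begin{lemma}\label{factor}
Under the assumptions of Lemma $\ref{cut}$ there exist a Poisson exponent $\Lambda$ on $S_1$ and a finitely supported exponent $\widetilde Q$ such that $\|\Lambda\|_s<\varepsilon$, $\|\widetilde Q-Q\|_s<\varepsilon$, and $Q+\Lambda-\widetilde Q$ is an exponent.
\end{lemma}

\textbf{Proof.} Choose $s<s'<r$. Lemma \ref{noise} for the pair $s,s'$ gives $\Lambda$, $\mu$ and $C$. Then choose $\widetilde Q$ by Lemma \ref{cut} so that $\omega=\|Q-\widetilde Q\|_{s'}$ satisfies $\omega<\varepsilon$ and $C(e^\omega-1)\le1$. By (\ref{ratio}), $|\mu*\Exp(Q-\widetilde Q)-\mu|\le\mu$ pointwise. So $\Exp(Q+\Lambda-\widetilde Q)\ge0$, and its mass is $1$. $\square$

\medskip

For $0<q<1$ let $\Gamma_q$ be the Poisson exponent on the last axis of $\Z^{d+1}$ with $\Gamma_q(xe_{d+1})=q^{|x|}/|x|$, $x\ne0$. The corresponding law on this axis is $g(x)=\frac{1-q}{1+q}q^{|x|}$.

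\begin{lemma}\label{absorb}
Let $Q$ be an exponent on $\Z^d$ such that $\mu=\Exp Q$ satisfies $(\ref{ratio})$. Let $D$ be a finitely supported real function on $\Z^{d+1}$ with $\pi D=0$. Then $\iota_0Q+\Gamma_q-D$ is an exponent for $q$ close to $1$.
\end{lemma}

\textbf{Proof.} The function $H=\Exp(-D)$ has all the norms $\|H\|_{r'}$ finite, and $\pi H=\delta_0$. Hence
$$((\mu\otimes g)*H)(y,w)-\mu(y)g(w)=\sum_{v,x}H(v,x)\mu(y-v)\big(g(w-x)-g(w)\big).$$
The modulus of the right-hand side is at most
$$C\mu(y)g(w)\sum_{v,x}|H(v,x)|e^{|v|_r}(q^{-|x|}-1).$$
The last sum tends to zero as $q\to1$. So $(\mu\otimes g)*H\ge0$ for $q$ close to $1$, and its mass is $1$. $\square$

\subsection{Proof of Proposition \ref{seq}}

We add one coordinate at a time. One summand copies an old coordinate into the new one, and the next summand cancels the dependence which this creates.

Define a seminorm $N_h^d$ on $\R^d$ by formula (\ref{norm}), keeping only the triples with $j\le d$ and replacing by zero the forms $\ell^h_{\alpha,t}$, $t\ge1$, with $d(\alpha,t)>d$. It involves only $\beta_1,\dots,\beta_d$. The seminorms $N_h^d$ increase with $d$. Put $\varepsilon_d=2^{-d-2}$, and let $c_d=1$ if $k=1$ and $c_d=d$ if $k=2$.

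We construct by induction numbers $\beta_d$ and exponents $Q_h^d$ on $\Z^d$, with laws $\mu_h^d=\Exp Q_h^d$, such that:

\medskip

(A) $\sum_hQ_h^d$ is a Poisson exponent supported in $S_k$.

(B) If $k=2$, each $Q_h^d$ is finitely supported. If $k=1$, it has finitely many nonzero values outside $S_1$, and $\|Q_h^d\|_r<\infty$ for some $r$ with $r_l>N_h^d(e_l)$, $l\le d$.

(C) The $\ell_1$ distance between $\pi\mu_h^{d+1}$ and $\mu_h^d$ is at most $\varepsilon_d$. If $d+1=d(\alpha,t)$ and $\alpha$ is relevant to $h$, then $\mu_h^{d+1}\{\ell^h_{\alpha,t}\ne0\}\le\varepsilon_d$.

(D) $\|\mu_h^{d+1}\|_{cN_h^{d+1}}\le\|\mu_h^d\|_{cN_h^d}+\varepsilon_d$ for $c=1,\dots,c_d$.

\medskip

Start with $\beta_1=1$ and $Q_h^1=\delta_1-\delta_0$. Suppose that stage $d$ is complete, and write $Q_h=Q_h^d$. Let $d+1=d(\alpha,t)$ with $\alpha=(i,j,p)$, so $j\le d$. Put $\iota y=(y,y_j)$. Let $N_h^\circ$ be $N_h^{d+1}$ computed with $\beta_{d+1}=0$. By the definitions,
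$$N_i^\circ\circ\iota=N_i^d,\qquad N_h^\circ\circ\iota_0=N_h^d\quad(h\ne i),\qquad N_{i+1}^\circ=N_{i+1}^d\circ\pi.$$
For $k=1$ we have in addition
\begin{equation}\label{key}
N_i^\circ(e_l)=N_i^d(e_l),\qquad l\le d.
\end{equation}
Indeed, for $l\ne j$ the new form vanishes at $e_l$. For $l=j$ the sequence $(1,\dots,1,0,\dots)$ gains one more unit, and its variation is still $1$. This is why the case $k=1$ needs the variation norm, and hence a non-quasireflexive space.

By (B), for each $h$ we can choose vectors $s<r$, depending on $h$, with $\|Q_h\|_r<\infty$ and $s_l>c_dN_h^d(e_l)$ for $l\le d$.

\medskip

\emph{Step 1.} For $h\ne i,i+1$ put $Q_h'=\iota_0Q_h$.

\medskip

\emph{Step 2.} If $k=1$, apply Lemma \ref{factor} to $Q_i$ to get $\Lambda$ and $\widetilde Q$. If $k=2$, take $\Lambda=0$ and $\widetilde Q=Q_i$. Put
$$Q_i'=\iota\widetilde Q+\iota_0(Q_i+\Lambda-\widetilde Q)=\iota_0(Q_i+\Lambda)+D,\qquad D=\iota\widetilde Q-\iota_0\widetilde Q.$$
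The first expression shows that $Q_i'$ is an exponent. The function $D$ is finitely supported, and $\pi D=0$. For $k=2$ we have $Q_i'=\iota Q_i$. For $k=1$, (\ref{key}) gives
$$\|Q_i'-\iota Q_i\|_{N_i^\circ}\le2\|\widetilde Q-Q_i\|_s+\|\Lambda\|_s.$$
In both cases $\Exp Q_i'$ can be made arbitrarily close to $\iota\mu_i^d$ in the norm $\|\cdot\|_{c_dN_i^\circ}$. The form $\ell^i_{\alpha,t}$ vanishes on the support of $\iota\mu_i^d$.

\medskip

\emph{Step 3.} Take $\Lambda'$ from Lemma \ref{noise}, with the vectors $s,r$ chosen for $h=i+1$. By Lemma \ref{absorb}, for some $q$ the function
$$Q_{i+1}'=\iota_0(Q_{i+1}+\Lambda')+\Gamma_q-D$$
is an exponent. By the choice of $\Lambda'$, the law $\pi\Exp Q_{i+1}'=\mu_{i+1}^d*\Exp\Lambda'$ can be made arbitrarily close to $\mu_{i+1}^d$ in the norm $\|\cdot\|_{c_dN_{i+1}^d}$. The terms $D$ cancel in the sum
$$\sum_hQ_h'=\iota_0\Big(\sum_hQ_h+\Lambda+\Lambda'\Big)+\Gamma_q,$$
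which is therefore a Poisson exponent on $S_k$.

\medskip

\emph{Step 4.} If $k=1$, put $Q_h^{d+1}=Q_h'$ for all $h$. If $k=2$, do the same for $h\ne i+1$, and let $Q_{i+1}^{d+1}$ be an approximation to $Q_{i+1}'$ given by Lemma \ref{cut}. The lemma applies, since $Q_{i+1}'$ has finitely many nonzero values outside $S_1$ and $\|Q_{i+1}'\|_{(s,\tau)}<\infty$ for $0<\tau<\log(1/q)$. Using a slightly smaller vector than $(s,\tau)$, we make the error arbitrarily small in $\|\cdot\|_{c_dN_{i+1}^\circ}$. Take the cube $\Pi$ to contain the supports of all the other $Q_h'$. Then $\sum_hQ_h^{d+1}$ differs from $\mathbf 1_\Pi\sum_hQ_h'$ by a function on $S_2$ which is nonnegative outside the origin. Thus (A) holds in both cases.

With sufficiently small errors in Steps 2--4 we obtain (C), and also (D) with $N_h^\circ$ in place of $N_h^{d+1}$ and $\varepsilon_d/2$ in place of $\varepsilon_d$.

\medskip

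\emph{Step 5.} For every $h$ there is a vector $r'$ such that $\|Q_h^{d+1}\|_{r'}<\infty$ and $r_l'>c_dN_h^\circ(e_l)$ for $l\le d+1$. This is clear for $k=2$. For $k=1$ use (\ref{key}) and take $r'=(s,\tau)$. Here $\tau$ may be arbitrarily large if $h\ne i+1$, while for $h=i+1$ a small $\tau$ suffices because $N_{i+1}^\circ(e_{d+1})=0$. Now
$$N_h^{d+1}(y)=N_h^\circ(y)+(n-1)m\beta_{d+1}|y_{d+1}|.$$
For small $\beta_{d+1}>0$ we get (B), and (D) follows by dominated convergence. The induction is complete.

\medskip

By (C), for each $d$ the projections of $\mu_h^{d'}$ onto $\Z^d$ converge in $\ell_1$ as $d'\to\infty$. The limits are consistent and define a law on $\Z^\N$. Let $\eta_1,\dots,\eta_n$ be independent with these laws. Property $(ii)$ follows from (A). The first coordinate of $\eta_h$ takes each of the values $0$ and $1$ with probability at least $e^{-1}-1/4>0$, which gives $(iii)$.

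By (C), the probability that $\ell^h_{\alpha,t}(\eta_h)\ne0$ is at most $\sum_{d\ge d(\alpha,t)-1}\varepsilon_d$ for $t\ge1$. This is summable in $t$. By the Borel--Cantelli lemma, almost surely all sequences $\ell^h_\alpha(\eta_h)$ are finitely supported, and then $N_h^d(\eta_h)$ increases to $N_h(\eta_h)$. Let $c=1$ if $k=1$, and let $c$ be any positive integer if $k=2$. The Fatou lemma, monotone convergence and (D) give
$$\E e^{cN_h(\eta_h)}\le\sup_d\|\mu_h^d\|_{cN_h^d}<\infty.$$
This proves $(i)$. $\square$

\end{document}
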